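# All or Nothing: Known Causes and Known Non-Effects of a Treatment in Linear Gaussian Models with Hidden Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

When all common causes are measured, background knowledge can rule out some values of a causal effect and leave several others. This paper asks what happens when confounders may be hidden. We study a single treatment $X$ in acyclic linear Gaussian models without selection bias, given their partial ancestral graph (PAG). The knowledge may contain any statements "$U$ causes $W$" and any statements "$X$ does not cause $W$". First, we give a polynomial-time algorithm that checks such knowledge against the PAG and builds one extremal graph consistent with it. Second, we prove that the possible total effects of $X$ on an outcome always form either one point or the whole real line, and that the extremal graph and its regression coefficients decide which. For generic covariance matrices, this gives a complete graphical test of whether new knowledge helps. Finally, we show that the restriction on negative statements is needed: one such statement about a second variable can leave exactly two possible effects.

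## 1 Introduction

Conditional independences usually determine a causal graph only up to Markov equivalence. An analyst therefore obtains a set of possible causal effects (Maathuis et al., 2009) and may turn to an expert to narrow it.

Anonymous (2026) determined when this works in the absence of hidden variables. Orienting edges at the treatment shrinks the set, for some distribution, exactly when it removes a *possible mediator*. Knowledge can thus improve identifiability step by step. That paper singles out hidden confounding as an important open case.

Hidden variables bring two difficulties. A directed edge of a maximal ancestral graph (MAG) may conceal a confounder, so even one MAG need not determine the effect. In addition, there is no efficient counterpart of the orientation rules of Meek (1995) unless P = NP: finding all edge marks implied by a single statement "$X$ does not cause $W$" is NP-hard (Wang & Zhou, 2026).

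Consider the graph of the ASIA network, and suppose that an expert reports that Smoking causes Bronchitis. Without hidden variables, this reduces the possible effects of Smoking on Dyspnoea from three to two (Anonymous, 2026). Once hidden variables are allowed, three questions must be answered again. Can such knowledge be checked efficiently? Which effects remain possible? Which further statements would help?

We answer them for acyclic linear Gaussian models with a known PAG and no selection bias. The knowledge consists of causal relations between arbitrary pairs of variables, together with variables that the treatment $X$ does not affect.

1. **Validity.** An $O(n^4)$ algorithm on $n$ variables decides whether the knowledge is compatible with the PAG. If it is, the algorithm returns an *extremal* MAG (Theorem 3.4).
2. **Possible effects.** For every covariance matrix compatible with the PAG, the possible effects of $X$ on $Y$ form a point or all of $\mathbb R$. Generically they form a point exactly when the extremal MAG has no *exposed mediator* (Theorem 4.2).
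3. **Identifiability improvement.** New knowledge of this kind identifies the effect or changes nothing. It matters only through the non-effects of $X$ that it implies, and learning that $X$ causes a variable never helps (Corollaries 4.5 and 4.6).
4. **Sharpness.** One negative statement about a variable other than $X$ can break the dichotomy (Theorem 4.8).

The exact set of possible effects is therefore computable in polynomial time, although the implied edge marks are NP-hard to compute. Section 3 treats validity, Section 4 treats effects, and all proofs are in the Appendix.

## 2 Setup

### 2.1 Notations

Let $\mathbf V$ be a set of $n$ observed variables. An *acyclic directed mixed graph* (ADMG) on $\mathbf V$ has directed and bidirected edges and no directed cycle. A pair of nodes may carry both kinds of edge. We write $pa$, $ch$, $an$ and $de$ for parents, children, ancestors and descendants. Every node is its own ancestor and descendant. Nodes joined by $\leftrightarrow$ are *spouses*, and a *district* is a connected component of the bidirected edges. The subgraph induced on $\mathbf O$ is $\mathcal G[\mathbf O]$.

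An interior node of a path or walk is a *collider* if both of its edges there have an arrowhead at it. A *collider path* is a path whose interior nodes are all colliders. It is *minimal* if its ends are non-adjacent and no other collider path arises by deleting interior nodes. Every collider path with non-adjacent ends thus contains a minimal one. A collider path is *inducing* if each interior node is an ancestor of one of its ends.

A walk is *open* given a set if all its colliders, and none of its other interior nodes, lie in that set. Two nodes outside the set are *m-separated* by it if no walk between them is open. This agrees with the usual definition by paths (Koster, 2002).

An ADMG is *ancestral* if no node is an ancestor of one of its spouses. It is a *MAG* if, in addition, no inducing path joins non-adjacent nodes. In a MAG, the edge between $U$ and $W$ has a tail at $U$ exactly when $U\in an(W)$. For an ADMG $\mathcal G$, the graph $\mathrm{MAG}(\mathcal G)$ joins the pairs connected by an inducing path and assigns marks by this rule.

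MAGs with the same m-separations are *Markov equivalent*. A PAG $\mathcal P$ represents an equivalence class $[\mathcal P]$. It displays the *invariant* marks, which are those shared by all members, and shows circles elsewhere. An asterisk stands for any mark. A *canonical completion* of $\mathcal P$ replaces each $\circ\!\!\to$ by $\to$ and directs the edges $\circ\!\!-\!\!\circ$ acyclically, so that no two of them form a collider between non-adjacent nodes.

### 2.2 Linear models and possible causal effects

A *linear model* on an ADMG $\mathcal G$ is a system

$$W=\sum_{U\in pa(W,\mathcal G)}\lambda_{UW}\,U+\varepsilon_W,\qquad W\in\mathbf V.$$

The errors are centred Gaussian with positive definite covariance $\Omega$, and two errors may be correlated only if their nodes are spouses. Such correlations represent hidden confounders. Coefficients may be zero. The covariance of $\mathbf V$ is $\Sigma=(I-\Lambda)^{-\top}\Omega(I-\Lambda)^{-1}$. The *total effect* of $U$ on $W$ is $[(I-\Lambda)^{-1}]_{UW}$, the response of $W$ to a unit shift of $\varepsilon_U$.

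Throughout, we fix a PAG $\mathcal P$, a treatment $X$, and a positive definite $\Sigma$ that is *Markov* to $\mathcal P$. This means that every m-separation of the class gives a zero partial correlation.

*Background knowledge* is a pair $\mathcal B=(\mathbf C,\mathbf S)$, where $\mathbf C$ is a set of ordered pairs of distinct nodes and $\mathbf S\subseteq\mathbf V\setminus\{X\}$. It selects the class

$$[\mathcal P,\mathcal B]=\{\mathcal M\in[\mathcal P]:\ U\in an(W,\mathcal M)\text{ for all }(U,W)\in\mathbf C,\ \ \mathbf S\cap de(X,\mathcal M)=\emptyset\}.$$

We call $\mathcal B$ *valid* if this class is non-empty. Any collection of required directed edges is a special case.

For a set $\mathfrak M\subseteq[\mathcal P]$ and an outcome $Y\ne X$, let $\mathcal E(X,Y;\mathfrak M)$ be the set of total effects of $X$ on $Y$ over all linear models with covariance $\Sigma$ on ADMGs $\mathcal G$ with $\mathrm{MAG}(\mathcal G)\in\mathfrak M$. We abbreviate $\mathcal E(X,Y;[\mathcal P,\mathcal B])$ to $\mathcal E(X,Y;\mathcal B)$. As in Anonymous (2026), added knowledge *improves identifiability* if it makes this set strictly smaller.

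### 2.3 Related Work

Without hidden variables, Fang & He (2020) compute possible effects under edge knowledge, and Fang et al. (2022) treat ancestral knowledge. The improvement question comes from Anonymous (2026).

With hidden variables, orientation rules for background knowledge were developed by Wang et al. (2023b; 2024) and Venkateswaran & Perković (2024). The closest work to Section 3 is Wang & Zhou (2026). They find all invariant marks under knowledge of tails only, and all invariant arrowheads under knowledge at one node. They also prove that the general problem is NP-hard. These orientation results do not determine the values that an effect can take.

Zhang (2008a) introduced *visible* edges and showed that they are the directed edges that cannot conceal a confounder. Visibility underlies the complete adjustment criterion of Perković et al. (2018) and the nonparametric identification algorithm of Jaber et al. (2019). Malinsky & Spirtes (2017) and Wang et al. (2023a) list the effects obtainable by adjustment in some member of the class. Their lists give no value for models without an adjustment set, whereas $\mathcal E$ covers all linear models. Bellot (2023) derives nonparametric bounds from a PAG.

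Our algorithm adapts the sink elimination of Dor & Tarsi (1992). Akbari et al. (2021) use a related notion of removable node for MAGs. Our proofs also use the standard device of an intervention node (Pearl, 2009), and the graph in Theorem 4.8 is modelled on a gadget of Wang & Zhou (2026).

## 3 Validity of Background Knowledge and the Extremal MAG

### 3.1 Admissible Orders

We begin by describing the causal orders that a PAG allows.

**Definition 3.1** *A node $U\in\mathbf O$ is **removable** from $\mathbf O$ if*

- *$\mathcal P$ has no edge $U\to W$ with $W\in\mathbf O$, and*
- *the nodes $W\in\mathbf O$ whose edge to $U$ has a circle at $U$ are pairwise adjacent.*

*A total order $\pi$ is **admissible** if every $U$ is removable from $\{W:W\le_\pi U\}$.*

Removability passes to subsets of $\mathbf O$ that contain $U$. An admissible order defines two graphs. In $\mathcal M_\pi$, a circle becomes a tail at the earlier end of its edge and an arrowhead at the later end. The graph $\mathcal L_\pi$ is the canonical completion that directs the edges $\circ\!\!-\!\!\circ$ according to $\pi$.

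**Theorem 3.2** *A total order $\pi$ is a topological order of some MAG in $[\mathcal P]$ if and only if it is admissible. In that case $\mathcal M_\pi\in[\mathcal P]$.*

### 3.2 The Extremal MAG

We look for a MAG in which $X$ affects as much as the knowledge permits and bidirected edges are added only where this requires them.

**Definition 3.3** *Let $\mathcal M^*\in[\mathcal P,\mathcal B]$ and $\mathbf D=de(X,\mathcal M^*)$. We call $\mathcal M^*$ **extremal** for $\mathcal B$ if*

1. *$de(X,\mathcal M)\subseteq\mathbf D$ for every $\mathcal M\in[\mathcal P,\mathcal B]$, and*
2. *$\mathcal M^*$ arises from a canonical completion by making bidirected every edge $U\to W$ with $U\in\mathbf D$ and $W\notin\mathbf D$, and each such edge is $U\circ\!\!\to W$ in $\mathcal P$.*

*These edges are the **cut edges**, and $W$ is the **outer end**.*

Algorithm 1 builds an order from last to first, with $\mathbf O$ the set of nodes not yet placed. Placing $U\in\mathbf O$ next fixes $\mathcal M_\pi$ on $\{U\}\cup(\mathbf V\setminus\mathbf O)$. Call $U$ *ready* if it is removable from $\mathbf O$ and this subgraph has a directed path from $U$ to $W$ for every $(U,W)\in\mathbf C$.

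**Algorithm 1** Construction of an Extremal MAG

```
O ← V;  π ← empty list
while O ≠ ∅ do
    if X ∉ O then choose any ready node
    else if O \ (S ∪ {X}) contains a ready node then choose one
    else choose X, provided that it is ready
    if no node was chosen then return "invalid"
    move the chosen node from O to the front of π
end while
D ← de(X, M_π)
return L_π with all directed edges from D to V \ D made bidirected
```

**Theorem 3.4** *Algorithm 1 runs in $O(n^4)$ time. It returns "invalid" if $\mathcal B=(\mathbf C,\mathbf S)$ is invalid, and an extremal MAG for $\mathcal B$ otherwise.*

**Example 3.5** *Let $\mathcal P$ consist of $R\circ\!\!-\!\!\circ X\circ\!\!-\!\!\circ Z$, the edges $\circ\!\!\to$ from each of $R,X,Z$ to $U$, and $U\to Y\leftarrow Z$. Take $\mathbf C=\emptyset$ and $\mathbf S=\{R,U\}$. The algorithm first places $Y$, then $Z$, then $X$. Its output has the directed paths $R\to X\to Z\to Y$ and $R\to U\to Y$, and the cut edges $X\leftrightarrow U$ and $Z\leftrightarrow U$.*

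## 4 Background Knowledge and the Set of Possible Effects

### 4.1 Exposed Mediators

A *witness* for an edge $X\to Z$ of a MAG is a collider path $\langle A_0,\dots,A_k,X\rangle$, $k\ge0$, with an arrowhead at $X$, such that $A_0$ is not adjacent to $Z$ and $A_1,\dots,A_k\in pa(Z)$. The edge is *visible* if it has a witness (Zhang, 2008a).

Let $\mathbf H$ be the district of $X$ in the subgraph induced on $pa(Z)$. Then $X\to Z$ is invisible exactly when all parents and spouses of nodes in $\mathbf H$ are adjacent to $Z$. This takes $O(n^2)$ time to check.

**Definition 4.1** *Let $\mathcal M^*$ be extremal for $\mathcal B$. A child $Z$ of $X$ is **exposed** if $X\to Z$ is invisible in $\mathcal M^*$. It is an **exposed mediator** if also $Z\in an(Y,\mathcal M^*)$. We write $EM(X,Y,\mathcal M^*)$ for the set of exposed mediators, which may contain $Y$.*

Exactly one linear model on $\mathcal M^*$ has covariance $\Sigma$. Its coefficients $\Lambda^*$ come from regressing each node on its parents. Write $\tau_{UW}$ for its total effects, with $\tau_{UU}=1$.

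A property holds for *generic* $\Sigma$ if it fails only on a Lebesgue null set of the parameters $(\Lambda^*,\Omega^*)$. The parameters of equivalent MAGs are smooth functions of one another, so this notion depends only on $\mathcal P$.

**Theorem 4.2** *Let $\mathcal B=(\mathbf C,\mathbf S)$ be valid and let $\mathcal M^*$ be extremal for it. For every $\Sigma$ Markov to $\mathcal P$ and every $Y\neq X$,*

$$\mathcal E(X,Y;\mathcal B)=\begin{cases}\{\tau_{XY}\}&\text{if }\tau_{ZY}=0\text{ for all }Z\in EM(X,Y,\mathcal M^*),\\ \mathbb R&\text{otherwise.}\end{cases}$$

*For generic $\Sigma$, the first case occurs if and only if $EM(X,Y,\mathcal M^*)=\emptyset$.*

For several outcomes, the same argument counts the directions in which the effect is undetermined.

**Proposition 4.3** *Under the conditions of Theorem 4.2, let $\mathbf Y\subseteq\mathbf V\setminus\{X\}$. The possible effect vectors of $X$ on $\mathbf Y$ have affine hull $\tau_{X\mathbf Y}+\mathrm{span}\{\tau_{Z\mathbf Y}:Z\text{ exposed}\}$. For generic $\Sigma$, its dimension is the largest number of node-disjoint directed paths in $\mathcal M^*$ from exposed children to $\mathbf Y$.*

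**Example 4.4** *Return to Example 3.5. The only exposed mediator is $Z$ for $\mathbf S=\{U\}$, and it is $U$ for $\mathbf S=\{R\}$. Each statement alone therefore leaves the effect generically unrestricted. With both statements, $R\to X$ is a witness for $X\to Z$, and the effect equals $\lambda^*_{XZ}\lambda^*_{ZY}$. Adjustment and the do-calculus cannot give this conclusion. In the extremal MAG, the sets $\{X,U,Z\}$ and $\{U,Z\}$ form a hedge, which rules out nonparametric identification (Shpitser & Pearl, 2006).*

### 4.2 Improvement and Locality

**Corollary 4.5** *Let $\mathcal B'=(\mathbf C',\mathbf S')$ be valid and contain $\mathcal B=(\mathbf C,\mathbf S)$. If $\mathcal B'$ improves identifiability, then $\mathcal E(X,Y;\mathcal B)=\mathbb R$ and $\mathcal E(X,Y;\mathcal B')$ is a point. For generic $\Sigma$, this happens if and only if an extremal MAG for $\mathcal B$ has an exposed mediator and one for $\mathcal B'$ has none. This condition can be tested in $O(n^4)$ time.*

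**Corollary 4.6** *Let $\mathcal B=(\mathbf C,\mathbf S)$ be valid, and let $\mathbf N$ contain the nodes that descend from $X$ in no member of $[\mathcal P,\mathcal B]$. For every $\Sigma$ Markov to $\mathcal P$ and every $Y\ne X$:*

1. *$\mathcal E(X,Y;\mathcal B)=\mathcal E(X,Y;(\emptyset,\mathbf N))$.*
2. *Adding statements "$X$ causes $Z$" leaves $\mathcal E(X,Y;\mathcal B)$ unchanged, provided that the knowledge stays valid.*

**Interpretation.** Removing some exposed mediators generically achieves nothing, because one that remains can carry an arbitrary amount of confounding. Knowledge helps by excluding effects of $X$. This removes children of $X$, and it creates arrowheads at $X$ that make other edges visible.

### 4.3 Non-Effects of Other Variables

Part of the dichotomy holds for any knowledge about the MAG.

**Proposition 4.7** *For every non-empty $\mathfrak M\subseteq[\mathcal P]$, the set $\mathcal E(X,Y;\mathfrak M)$ is finite or equals $\mathbb R$.*

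The finite set need not be a point.

**Theorem 4.8** *There is a PAG $\mathcal P$ on twelve nodes, including $X,Y,C,X',C'$, with the following property. Let $\mathfrak M$ contain the members of $[\mathcal P]$ in which $X\notin an(C)$ and $X'\notin an(C')$. For every $\Sigma$ Markov to $\mathcal P$,*

$$\mathcal E(X,Y;\mathfrak M)=\{0,\ \Sigma_{XY}/\Sigma_{XX}\}.$$

Validity of two such statements is also NP-hard to decide (Wang & Zhou, 2026, Lemma 1). One negative statement about a second variable thus ends the dichotomy and, unless P = NP, the efficient validity test.

## 5 Illustration on the ASIA Network

We use the ASIA graph with linear Gaussian equations. Write $A$ for Asia, $T$ for Tuberculosis, $S$ for Smoking, $L$ for LungCancer, $B$ for Bronchitis, $E$ for Either, and $D$ for Dyspnoea. Its PAG is

$$A\circ\!\!-\!\!\circ T\circ\!\!\to E\leftarrow\!\!\circ L\circ\!\!-\!\!\circ S\circ\!\!-\!\!\circ B\to D,\qquad E\to D,\qquad E\to\text{X-ray}.$$

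With no knowledge, the exposed mediators are $\{E\}$ for the effect of $T$ on $D$, and $\{L,B\}$ for the effect of $S$ on $D$. Both effects are generically unrestricted. Table 1 applies Theorem 4.2 to the six cases examined by Anonymous (2026).

Table 1: Possible effects in the ASIA graph. The third column is from Anonymous (2026). The last column holds for generic $\Sigma$.

| Effect | Knowledge | Number of values without hidden variables | Exposed mediators | Possible effects with hidden variables |
|---|---|---|---|---|
| $T$ on $D$ | $A$ causes $T$ | stays at 1 | $\emptyset$ | $\{\lambda^*_{TE}\lambda^*_{ED}\}$ |
| $T$ on $D$ | $T$ causes $A$ | stays at 1 | $\{E\}$ | $\mathbb R$ |
| $S$ on $D$ | $S$ causes $L$ | from 3 to 2 | $\{L,B\}$ | $\mathbb R$ |
| $S$ on $D$ | $L$ causes $S$ | from 3 to 1 | $\emptyset$ | $\{\lambda^*_{SB}\lambda^*_{BD}\}$ |
| $S$ on $D$ | $S$ causes $B$ | from 3 to 2 | $\{L,B\}$ | $\mathbb R$ |
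| $S$ on $D$ | $B$ causes $S$ | from 3 to 1 | $\emptyset$ | $\{\lambda^*_{SL}\lambda^*_{LE}\lambda^*_{ED}\}$ |

The two partial improvements disappear. In the first row, knowledge that was redundant without hidden variables now identifies the effect.

## 6 Conclusion

In acyclic linear Gaussian models with hidden confounders, knowledge of causes and of the treatment's non-effects either identifies a total effect or leaves it unrestricted. One MAG, built in polynomial time, decides which and supplies the value.

Our results assume a single treatment, a correct PAG and no selection bias. They do not cover statements that a particular confounder is absent. They also do not cover nonparametric models, where bounded outcomes give informative bounds. Deciding when knowledge tightens those bounds is a natural next question.

## A Appendix

### A.1 Known Results

We use five published facts.

- **(F1)** $\mathrm{MAG}(\mathcal G)$ is a MAG with the same ancestor relations and m-separations as $\mathcal G$. In a MAG, non-adjacent nodes $U,W$ are m-separated by $an(\{U,W\})\setminus\{U,W\}$ (Richardson & Spirtes, 2002, Sections 4–5).
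- **(F2)** Two MAGs are Markov equivalent if and only if they have the same adjacencies and the same minimal collider paths (Zhao et al., 2005). In particular, the arrowheads at interior nodes of such paths are invariant.
- **(F3)** If $A\,*\!\!\to B\circ\!\!-\!\!*\,C$ in $\mathcal P$, then $A\,*\!\!\to C$ in $\mathcal P$ (Zhang, 2008b, Lemma A.1).
- **(F4)** Every canonical completion of $\mathcal P$ lies in $[\mathcal P]$ (Zhang, 2008b, Theorem 2).
- **(F5)** In a linear model on an ADMG, m-separation implies zero partial correlation (Koster, 1999). A positive definite matrix that is Markov to a MAG is the covariance of exactly one linear model on that MAG (Richardson & Spirtes, 2002, Section 8).

### A.2 Proof of Theorem 3.2

We begin with two lemmas.

**Lemma A.1** *Let $\mathcal L\in[\mathcal P]$, and let $\mathcal H$ be an ancestral graph obtained from $\mathcal L$ by making some directed edges bidirected. If every minimal collider path of $\mathcal H$ is a collider path of $\mathcal L$, then $\mathcal H\in[\mathcal P]$.*

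*Proof.* Every collider path of $\mathcal L$ is one of $\mathcal H$. Hence the minimal collider paths of $\mathcal H$ are minimal in $\mathcal L$. Conversely, a minimal collider path $p$ of $\mathcal L$ contains a minimal one of $\mathcal H$. The latter is a collider path of $\mathcal L$, so it equals $p$.

An inducing path of $\mathcal H$ with non-adjacent ends would contain a minimal collider path. That path would be inducing in $\mathcal L$, because $\mathcal L$ has all directed edges of $\mathcal H$. So $\mathcal H$ is a MAG, and (F2) applies. ■

**Lemma A.2** *Let $\langle A_0,\dots,A_j,B\rangle$, $j\ge1$, be a collider path with non-adjacent ends in some $\mathcal H\in[\mathcal P]$, and let $A_1,\dots,A_{j-1}\in pa(B,\mathcal H)$. Then the arrowhead at $A_j$ on its edge to $B$ is invariant.*

*Proof.* The path contains a minimal collider path. Its last interior node is not a parent of $B$, so it is $A_j$. Apply (F2). ■

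*Proof of Theorem 3.2.* (Necessity.) Let $\pi$ be a topological order of $\mathcal M\in[\mathcal P]$. Every edge between $U$ and an earlier node has an arrowhead at $U$ in $\mathcal M$, so this mark is not an invariant tail. Two non-adjacent earlier neighbours form a minimal collider path with $U$. By (F2), their marks at $U$ are not circles.

(Sufficiency.) Let $\pi$ be admissible, and write $<$ for its order. By (F4), $\mathcal L_\pi\in[\mathcal P]$. The graph $\mathcal M_\pi$ keeps all invariant marks, and its directed edges increase in $\pi$. It arises from $\mathcal L_\pi$ by making bidirected the edges $U\circ\!\!\to W$ with $W<U$.

For such an edge, a directed path from $U$ to $W$ in $\mathcal M_\pi$ would violate $\pi$, and one from $W$ to $U$ would close a cycle in $\mathcal L_\pi$. The other bidirected edges belong to $\mathcal L_\pi$. So $\mathcal M_\pi$ is ancestral.

Call an interior node of a path *firm* if both of its marks on the path are invariant arrowheads. By Lemma A.1, it suffices to show that all interior nodes of minimal collider paths of $\mathcal M_\pi$ are firm. Suppose that $p=\langle A_0,\dots,A_{m+1}\rangle$ is a shortest counterexample. Edges below refer to $\mathcal M_\pi$ unless another graph is named.

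**Step 1: a node that is not firm lies next to an end of $p$.** Let $A_i$ be such a node. Then $A_{i-1}$ and $A_{i+1}$ are adjacent. If both marks at $A_i$ are circles in $\mathcal P$, this follows from removability, since both neighbours precede $A_i$. If only one is a circle, it follows from (F3). In particular, $m\ge2$.

By minimality, the edge between these neighbours is not bidirected. After reversing $p$ if necessary, $A_{i-1}\to A_{i+1}$. We claim that

$$\text{the arrowhead at }A_i\text{ on its edge to }A_{i+1}\text{ is not invariant.}\tag{1}$$

Otherwise $A_{i+1}\,*\!\!\to A_i\circ\!\!-\!\!*\,A_{i-1}$ in $\mathcal P$, and (F3) contradicts $A_{i-1}\to A_{i+1}$.

By minimality, $A_0$ is not a parent of $A_{i+1}$. Let $l<i$ be the largest index with $A_l\notin pa(A_{i+1})$, so that $l\le i-2$. An edge $A_l\leftrightarrow A_{i+1}$ would contradict minimality. An edge $A_{i+1}\to A_l$ would make $A_{l+1}$ an ancestor of $A_l$, against the arrowhead at $A_{l+1}$. So $A_l$ and $A_{i+1}$ are non-adjacent.

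The subpath $\langle A_l,\dots,A_{i+1}\rangle$ therefore contains a minimal collider path, whose last interior node must be $A_i$. By (1), that path is also a counterexample, so it equals $p$. Hence

$$i=m,\qquad A_1,\dots,A_{m-1}\in pa(A_{m+1}),\qquad A_{m+1}<A_m,\tag{2}$$

where the last relation follows from (1).

**Step 2: only one node is not firm.** By Step 1, any such node is $A_m$ with (2), or $A_1$ with the mirror image of (2). If both occurred, we would have $A_1<A_{m+1}<A_m<A_0<A_1$. So we may assume that (2) holds and that $A_1,\dots,A_{m-1}$ are firm.

**Step 3: contradiction.** We show by induction on $j=1,\dots,m$ that the mark at $A_j$ on its edge to $A_{m+1}$ is invariant. By the induction hypothesis and (2), $A_1,\dots,A_{j-1}$ are parents of $A_{m+1}$ in every member of $[\mathcal P]$.

If the mark is a tail in every member, we are done. Suppose that it is an arrowhead in $\mathcal H\in[\mathcal P]$. Then $\mathcal H$ also has an arrowhead at $A_j$ on its edge to $A_{j-1}$. For $j<m$ this holds by firmness. For $j=m$, a tail would give $A_m\to A_{m-1}\to A_{m+1}$, which is impossible. Thus $\langle A_0,\dots,A_j,A_{m+1}\rangle$ is a collider path of $\mathcal H$, and Lemma A.2 shows that the mark is invariant.

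The case $j=m$ contradicts (1). ■

### A.3 Proof of Theorem 3.4

**Lemma A.3** *If $\mathcal M,\mathcal M'\in[\mathcal P]$ and $ch(U,\mathcal M)\subseteq ch(U,\mathcal M')$, then $de(U,\mathcal M)\subseteq de(U,\mathcal M')$.*

*Proof.* Take a shortest directed path from $U$ to a descendant in $\mathcal M$. Nodes two steps apart on it are non-adjacent, since an edge between them would point forwards and shorten it. By (F2), the path has no collider in $\mathcal M'$. Its first edge points forwards in $\mathcal M'$, so all its edges do. ■

*Proof of Theorem 3.4.* There are $n$ rounds. Each tests at most $n$ nodes, in $O(n^2)$ time per node.

Suppose that the algorithm returns a graph $\mathcal M^*$. Then $\pi$ is admissible, so $\mathcal M_\pi\in[\mathcal P]$. Readiness gives the relations in $\mathbf C$, and all of $\mathbf S$ precedes $X$. So $\mathcal M_\pi\in[\mathcal P,\mathcal B]$.

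A directed edge of $\mathcal L_\pi$ that leaves $\mathbf D$ must be bidirected in $\mathcal M_\pi$. It is therefore $\circ\!\!\to$ in $\mathcal P$. It also follows that every arrowhead of $\mathcal L_\pi$ is one of $\mathcal M^*$, and every arrowhead of $\mathcal M^*$ is one of $\mathcal M_\pi$.

The graph $\mathcal M^*$ is ancestral. Indeed, for a cut edge $U\leftrightarrow W$ with outer end $W$, no directed path leads from $U$ out of $\mathbf D$, and a directed path from $W$ to $U$ would close a cycle in $\mathcal L_\pi$.

A minimal collider path $p$ of $\mathcal M^*$ contains a minimal collider path $q$ of $\mathcal M_\pi$. By (F2), $q$ is a collider path of $\mathcal L_\pi$, hence of $\mathcal M^*$, so $q=p$. Lemma A.1 now gives $\mathcal M^*\in[\mathcal P]$. Since $\mathcal M^*$ has all directed edges of $\mathcal M_\pi$ and none leaving $\mathbf D$, we obtain $de(X,\mathcal M^*)=\mathbf D$ and $\mathcal M^*\in[\mathcal P,\mathcal B]$. In particular, $\mathcal B$ is valid.

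Conversely, let $\mathcal M\in[\mathcal P,\mathcal B]$. Choose a topological order $\sigma$ of $\mathcal M$ that lists the non-descendants of $X$, then $X$, then its other descendants. We claim that in every round the $\sigma$-last node $U$ of $\mathbf O$ is ready.

Let $\pi'$ list $\mathbf O$ in the order $\sigma$, followed by the nodes already placed. It is admissible, because $\sigma$ is admissible and removability passes to subsets. The children of $U$ in $\mathcal M$ have all been placed, and the marks at $U$ on their edges are not invariant arrowheads. So they are children of $U$ in $\mathcal M_{\pi'}$. By Lemma A.3, $de(U,\mathcal M)\subseteq de(U,\mathcal M_{\pi'})$, which proves the claim.

While $X\in\mathbf O$, this node $U$ descends from $X$ in $\mathcal M$, so it is not in $\mathbf S$. Thus the algorithm never returns "invalid", and it chooses $X$ only when $X$ is $\sigma$-last in $\mathbf O$. Every child of $X$ in $\mathcal M$ is then a child of $X$ in $\mathcal M_\pi$. Lemma A.3 gives $de(X,\mathcal M)\subseteq\mathbf D$. ■

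### A.4 Proof of Theorem 4.2 and Proposition 4.3

We need four lemmas. The first shows that visibility in the extremal MAG has a reason that holds in every MAG allowed by the knowledge. Call a witness in $\mathcal M^*$ *shared* with $\mathcal M$ if it is also a collider path in $\mathcal M$ with an arrowhead at $X$. On a witness we write $A_{k+1}=X$.

**Lemma A.4** *Let $\mathcal M^*$ be extremal for $\mathcal B$. A shortest witness for an edge $X\to Z$ of $\mathcal M^*$ is shared with every $\mathcal M\in[\mathcal P,\mathcal B]$.*

*Proof.* Let $\mathcal L$ be the canonical completion in Definition 3.3. An arrowhead of $\mathcal M^*$ that is not invariant lies either at the end in $\mathbf D$ of a cut edge, or on a directed edge that is $\circ\!\!-\!\!\circ$ in $\mathcal P$.

We first show that *every outer end is a spouse of $X$*. Let $U\leftrightarrow W$ be a cut edge with outer end $W$ and $U\ne X$. Let $U'$ precede $U$ on a directed path from $X$ in $\mathcal M^*$. The arrowhead at $U$ on the cut edge is not invariant, so $U'$ and $W$ are adjacent by (F2). In $\mathcal L$ we have $U'\to U\to W$, hence $U'\to W$. So this is again a cut edge. Repeating the argument leads back to $X$.

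Let $p=\langle A_0,\dots,A_{k+1}\rangle$ be a shortest witness. An edge $A_j\leftrightarrow X$ with $j<k$ would shorten it. Therefore

$$\text{no node of }p\text{ other than }A_k\text{ is an outer end.}\tag{3}$$

Fix $1\le i\le k$. We show that both arrowheads at $A_i$ on $p$ are invariant.

*The edge to $A_{i+1}$.* This edge is bidirected. If its arrowhead at $A_i$ is not invariant, it is a cut edge with outer end $A_{i+1}$. By (3), $i=k-1$.

An edge $A_0\to A_k$ would shorten $p$. So there is a largest $l<k-1$ with $A_l\notin pa(A_k,\mathcal M^*)$. An edge $A_l\leftrightarrow A_k$ would also shorten $p$. If $A_k\to A_l$, then $\mathcal L$ contains $A_{l+1}\to A_k\to A_l$, and hence $A_{l+1}\to A_l$. Since $\mathcal M^*$ has an arrowhead at $A_{l+1}$ on this edge, $A_l$ would be an outer end, against (3).

So $A_l$ and $A_k$ are non-adjacent. Lemma A.2, applied to $\langle A_l,\dots,A_k\rangle$, shows that the arrowhead is invariant after all.

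*The edge to $A_{i-1}$.* Suppose that its arrowhead at $A_i$ is not invariant. By (3), $A_{i-1}$ is not an outer end, so the edge is $A_{i-1}\to A_i$ in $\mathcal M^*$. By the previous case and (F3), $A_{i+1}\,*\!\!\to A_{i-1}$. If this edge is directed in $\mathcal M^*$, then $A_{i+1}$ is an ancestor of its spouse $A_i$. If it is bidirected, it shortens $p$. Both are impossible.

Thus $p$ is a collider path in $\mathcal M$. Finally, the arrowhead at $X$ in $\mathcal M^*$ means that $A_k\notin\mathbf D$. So $A_k\notin de(X,\mathcal M)$, and $\mathcal M$ has this arrowhead too. ■

In the next two lemmas, we fix a linear model with covariance $\Sigma$ on an ADMG $\mathcal G$ with $\mathcal M=\mathrm{MAG}(\mathcal G)\in[\mathcal P]$. Let $t$ be the column vector of its total effects of $X$, so that $t_X=1$.

**Lemma A.5** *Let $\mathbf O$ contain $X,W,Z$, with $Z\notin\{X,W\}$. Suppose that $\mathbf O\setminus\{W,Z\}$ m-separates $W$ and $Z$. Suppose also that $W=X$, or that $\mathcal M$ has a collider path within $\mathbf O\setminus\{Z\}$ from $W$ to $X$ with an arrowhead at $X$. Then $(\Sigma_{\mathbf{OO}}^{-1}\,t_{\mathbf O})_Z=0$.*

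*Proof.* Put $\mathbf R=\mathbf O\setminus\{Z\}$. Add to $\mathcal G$ a node $F$ with the single edge $F\to X$. We claim that $\mathbf R$ m-separates $F$ and $Z$.

Otherwise, take an open walk and discard everything before its last visit to $F$. The next node is $X\in\mathbf R$, which must be a collider. So $\mathcal G$ has a walk from $X$ to $Z$ that is open given $\mathbf R$ and starts with an arrowhead at $X$.

If $W\ne X$, replace each edge of the given collider path by an inducing path of $\mathcal G$. This preserves arrowheads at the ends. Indeed, if an inducing path between $U$ and $U'$ starts with $U\to C$, then $C\in an(U')$ by acyclicity, so the edge of $\mathcal M$ has a tail at $U$.

We obtain a walk from $W$ to $X$, with an arrowhead at $X$, whose interior nodes are colliders in $an(\mathbf R,\mathcal G)$. At each collider outside $\mathbf R$, insert a detour along a shortest directed path to $\mathbf R$ and back. The walk is now open given $\mathbf R$, and we join it at $X$ to the first walk.

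In both cases there is an open walk from $W$ to $Z$ given $\mathbf R$. Stop it at its first visit to $Z$, and start it at the last preceding visit to $W$. The result is open given $\mathbf O\setminus\{W,Z\}$. This contradiction proves the claim.

Now let $F$ be an independent standard normal variable added to the equation of $X$. The variables become $\mathbf V'=\mathbf V+tF$. Write $Z=\beta^\top\mathbf R+r$ for the regression of $Z$ on $\mathbf R$ in the original model. Then

$$Z'=\beta^\top\mathbf R'+(t_Z-\beta^\top t_{\mathbf R})F+r,$$

and $r$ is uncorrelated with $\mathbf R'$ and $F$. By the claim and (F5), $t_Z-\beta^\top t_{\mathbf R}=0$. Dividing by $\mathrm{Var}(r)$ gives the stated entry. ■

**Lemma A.6** *Let $\mathcal M^*\in[\mathcal P]$ satisfy $de(X,\mathcal M)\subseteq de(X,\mathcal M^*)$. Let $(\Lambda^*,\Omega^*)$ be its parameters for $\Sigma$, and put $s=(I-\Lambda^*)^\top t$. Then $s_X=1$. For $Z\neq X$, we have $s_Z=0$ if $Z\notin ch(X,\mathcal M^*)$, or if $X\to Z$ has a witness in $\mathcal M^*$ that is shared with $\mathcal M$.*

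*Proof.* Graphical terms refer to $\mathcal M^*$. By definition,

$$s_Z=t_Z-\sum_{U\in pa(Z)}\lambda^*_{UZ}\,t_U.$$

The vector $t$ vanishes outside $de(X)$. Hence $s_X=1$, and $s_Z=0$ for $Z\notin de(X)$.

If $\mathbf O$ contains all parents of its members, then

$$\Sigma_{\mathbf{OO}}^{-1}=(I-\Lambda^*_{\mathbf{OO}})(\Omega^*_{\mathbf{OO}})^{-1}(I-\Lambda^*_{\mathbf{OO}})^\top.$$

The middle factor is block diagonal over the districts of $\mathcal M^*[\mathbf O]$. So if $Z\in\mathbf O$ has no child in $\mathbf O$, and $\mathbf Q$ is its district there, then

$$(\Sigma_{\mathbf{OO}}^{-1}\,t_{\mathbf O})_Z=\sum_{U\in\mathbf Q}[(\Omega^*_{\mathbf{OO}})^{-1}]_{ZU}\,s_U.\tag{4}$$

The coefficient of $s_Z$ in (4) is positive.

Let $Z\ne X$ be a descendant of $X$ that is not a child. Then $Z$ is not adjacent to $X$. Take $\mathbf O=an(Z)$, for which $\mathbf Q=\{Z\}$. By (F1), Lemma A.5 applies with $W=X$, and (4) gives $s_Z=0$.

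Now let $X\to Z$ have a shared witness $\langle A_0,\dots,A_{k+1}\rangle$, and put $\mathbf O=an(\{A_0,Z\})$. We use induction on $|\mathbf O|$, over all such edges and witnesses.

The node $Z$ has no child in $\mathbf O$. Otherwise $A_1\to Z\to\dots\to A_0$, against the arrowhead at $A_1$. By (F1), Lemma A.5 applies with $W=A_0$, so the sum in (4) is zero. It remains to prove that $s_U=0$ for every $U\in\mathbf Q\setminus\{Z\}$.

We have $A_0\notin\mathbf Q\cup pa(\mathbf Q)$, since otherwise an inducing path would join $A_0$ and $Z$. The nodes $A_1,\dots,A_{k+1}$ lie in one district of $\mathcal M^*[\mathbf O]$, and $A_0$ is a parent or spouse of $A_1$. Hence no node of the witness lies in $\mathbf Q$. In particular $U\ne X$, and by the cases already treated we may assume that $X\to U$.

Let $j\le k$ be the largest index with $A_j\notin pa(U)$. It exists because $A_0\notin pa(\mathbf Q)$. The node $A_j$ is not a spouse of $U$, since $A_j\in\mathbf O\setminus\mathbf Q$. It is not a child of $U$, since $A_{j+1}\to U\to A_j$ would contradict the arrowhead at $A_{j+1}$.

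Thus $\langle A_j,\dots,A_{k+1}\rangle$ is a shared witness for $X\to U$. As $Z$ has no child in $\mathbf O$, we have $an(\{A_j,U\})\subseteq\mathbf O\setminus\{Z\}$. The induction hypothesis gives $s_U=0$. ■

The last lemma is a quantitative form of the observation of Zhang (2008a) that invisible edges can be confounded. Write $\tau_U$ for the column vector $(\tau_{UW})_{W\in\mathbf V}$.

**Lemma A.7** *Let $X\to Z$ be invisible in $\mathcal M^*\in[\mathcal P]$. There is an ADMG $\mathcal G$ with $\mathrm{MAG}(\mathcal G)=\mathcal M^*$ that carries, for every $c\in\mathbb R$, a linear model with covariance $\Sigma$ in which the total effects of $X$ are $\tau_X+c\,\tau_Z$.*

*Proof.* Let $\mathbf H$ be the district of $X$ in $\mathcal M^*[pa(Z)]$. All parents and spouses of its members are adjacent to $Z$. Since $\mathcal M^*$ is ancestral, it follows that

- $\mathbf H\cup pa(\mathbf H)\subseteq pa(Z)$, and
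- every spouse of a member of $\mathbf H$ lies in $\mathbf H$ or is a spouse of $Z$.

Let $\mathcal G$ be $\mathcal M^*$ with the extra edges $Z\leftrightarrow H$ for $H\in\mathbf H$. The two graphs have the same adjacencies and ancestor relations.

Suppose that an inducing path of $\mathcal G$ joins non-adjacent nodes $U,U'$, and put $\mathbf O=an(\{U,U'\})$. Then $U,U'\in\mathbf K\cup pa(\mathbf K)$ for a district $\mathbf K$ of $\mathcal G[\mathbf O]$. We show that $\mathbf K\cup pa(\mathbf K)=\mathbf Q\cup pa(\mathbf Q)$ for a district $\mathbf Q$ of $\mathcal M^*[\mathbf O]$.

If $Z\notin\mathbf K$, take $\mathbf Q=\mathbf K$. Otherwise $\mathbf H\subseteq\mathbf O$, and we take for $\mathbf Q$ the district of $Z$. If a member of $\mathbf H$ has a spouse in $\mathbf O\setminus\mathbf H$ in $\mathcal M^*$, that spouse is also a spouse of $Z$, and $\mathbf K=\mathbf Q$. If not, then $\mathbf K=\mathbf Q\cup\mathbf H$, and $\mathbf H\cup pa(\mathbf H)\subseteq pa(Z)$ gives the equality.

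So $U$ and $U'$ are joined in $\mathcal M^*$ by a collider path with interior in $\mathbf Q$. This path is inducing, which is impossible. Hence $\mathrm{MAG}(\mathcal G)=\mathcal M^*$.

In the linear model on $\mathcal M^*$, rewrite the equation of $Z$ as

$$Z=\sum_{U}\lambda^*_{UZ}U+c\Big(X-\sum_{U}\lambda^*_{UX}U\Big)+\varepsilon_Z',\qquad \varepsilon_Z'=\varepsilon_Z-c\,\varepsilon_X.$$

The random vector is unchanged, and the new error covariance is positive definite. All regressors are parents of $Z$. The error $\varepsilon_Z'$ is correlated only with the errors of $X$ and of the spouses of $X$ or $Z$ in $\mathcal M^*$. All these nodes are spouses of $Z$ in $\mathcal G$, so we have a linear model on $\mathcal G$.

A unit shift of $\varepsilon_X$ with $\varepsilon'_Z$ held fixed shifts $\varepsilon_Z$ by $c$. The response of $\mathbf V$ is therefore $\tau_X+c\,\tau_Z$. ■

*Proof of Theorem 4.2 and Proposition 4.3.* Let $\mathcal T$ be the set of effect vectors $t$ of all models allowed by $\Sigma$ and $\mathcal B$. We have $t=(I-\Lambda^*)^{-\top}s=\sum_U s_U\tau_U$. Lemmas A.4 and A.6 therefore give

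$$\mathcal T\subseteq\tau_X+\mathrm{span}\{\tau_Z:Z\text{ exposed}\}.$$

The model on $\mathcal M^*$ shows that $\tau_X\in\mathcal T$. By Lemma A.7, $\mathcal T$ contains the whole line $\tau_X+\mathbb R\,\tau_Z$ for each exposed $Z$. Projecting onto $\mathbf Y$ gives the affine hull in Proposition 4.3. Projecting onto $Y$ gives the formula in Theorem 4.2, since $\tau_{ZY}=0$ unless $Z\in an(Y,\mathcal M^*)$.

If $Z\in an(Y,\mathcal M^*)$, then $\tau_{ZY}$ is a sum of distinct path monomials in $\Lambda^*$, so it is generically non-zero. More generally, a minor of $(I-\Lambda^*)^{-1}$ is a non-zero polynomial exactly when its row nodes can be joined to its column nodes by node-disjoint directed paths. This follows from the Lindström–Gessel–Viennot lemma (see Sullivant et al., 2010), and it gives the generic dimension. ■

### A.5 Proof of Corollaries 4.5 and 4.6 and Proposition 4.7

*Proof of Corollary 4.5.* We have $\mathcal E(X,Y;\mathcal B')\subseteq\mathcal E(X,Y;\mathcal B)$, and each set is a point or $\mathbb R$. The generic criterion and the running time follow from Theorems 4.2 and 3.4. ■

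*Proof of Corollary 4.6.* Let $\mathcal M^*$ be extremal for $\mathcal B$. Then $\mathbf N=\mathbf V\setminus\mathbf D$, so $\mathcal M^*$ is also extremal for $(\emptyset,\mathbf N)$. If statements "$X$ causes $Z$" can be added validly, each such $Z$ lies in $\mathbf D$. So $\mathcal M^*$ satisfies them and remains extremal. In both cases, Theorem 4.2 gives the same set. ■

*Proof of Proposition 4.7.* For $\mathcal M\in\mathfrak M$, apply Lemmas A.6 and A.7 with $\mathcal M^*=\mathcal M$. Every witness is then shared. As in Section A.4, $\mathcal E(X,Y;\{\mathcal M\})$ is a point or $\mathbb R$. Take the union over the finite set $\mathfrak M$. ■

### A.6 Proof of Theorem 4.8

*Proof.* Let $\mathcal L$ consist of the two paths

$$X\to T_i\to U_i\leftrightarrow U_i'\leftarrow T_i'\leftarrow X',\qquad i=1,2,$$

the edges $X\to C$ and $X'\to C'$, and directed edges from each of the eight nodes $T_i,U_i,T_i',U_i'$ to both $C$ and $C'$.

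The only possible colliders are $C$, $C'$, $U_i$ and $U_i'$. Their only proper descendants are $C$ and $C'$, and no collider path with an interior node ends at $C$ or $C'$. So $\mathcal L$ is a MAG. Let $\mathcal P$ be its PAG, and put $Y=T_1$.

**Two members of $\mathfrak M$.** Obtain $\mathcal M_1$ from $\mathcal L$ by making the following edges bidirected:

$$X\leftrightarrow T_2,\quad X\leftrightarrow C,\quad T_1\leftrightarrow C,\quad U_1\leftrightarrow C,$$

$$X'\leftrightarrow T_1',\quad X'\leftrightarrow C',\quad T_2'\leftrightarrow C',\quad U_2'\leftrightarrow C'.$$

In $\mathcal M_1$ we have $de(X)=\{X,T_1,U_1,C'\}$ and $de(X')=\{X',T_2',U_2',C\}$. So $\mathcal M_1$ is ancestral and satisfies both statements.

Its districts are $\{X,T_1,T_2,U_1,U_1',C\}$ and $\{X',T_1',T_2',U_2',U_2,C'\}$. Consider a minimal collider path with interior in the first district. Every member or parent of that district is equal or adjacent to $C$. So the path avoids $C'$ and does not end at $C$.

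If the path passes through $C$, minimality makes $C$ its only interior node, because all edges at $C$ point into $C$. If it avoids $C$, its interior nodes are among $U_1,U_1'$, and its edges are as in $\mathcal L$. In both cases it is a collider path of $\mathcal L$. The second district is symmetric. By Lemma A.1, $\mathcal M_1\in\mathfrak M$.

Exchanging the indices 1 and 2 gives $\mathcal M_2\in\mathfrak M$. We have $X\to Y$ in $\mathcal M_1$ and $X\leftrightarrow Y$ in $\mathcal M_2$.

**No member of $\mathfrak M$ has both $X\to T_1$ and $X\to T_2$.** Suppose that one does. By (F2), $X'$ is not a collider between $T_1'$ and $T_2'$, so $X'\to T_i'$ for some $i$. By (F2) again, $T_i\to U_i$, $T_i'\to U_i'$ and $U_i\leftrightarrow U_i'$.

The two statements now imply $U_i\notin an(C)$ and $U_i'\notin an(C')$. So $\langle C,U_i,U_i',C'\rangle$ is a collider path with non-adjacent ends. But $\mathcal L$ has no collider path between $C$ and $C'$, which contradicts (F2).

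**The possible effects.** Take a linear model with covariance $\Sigma$ whose MAG lies in $\mathfrak M$. If $X\notin an(Y)$, its effect is $0$.

Otherwise $X\to Y$, so the edge between $T_2$ and $X$ has an arrowhead at $X$. By (F1) applied to $\mathcal L$, the set $\{X\}$ m-separates $T_2$ and $Y$. Hence the regression of $Y$ on $(T_2,X)$ has coefficients $(0,\Sigma_{XY}/\Sigma_{XX})$. Lemma A.5 with $\mathbf O=\{T_2,X,Y\}$ gives $t_Y=\Sigma_{XY}/\Sigma_{XX}$.

By (F5), the linear models on $\mathcal M_1$ and $\mathcal M_2$ attain the two values. ■
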